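# On the survival of agents that under-react more than their rivals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Massari (2020, 2026) shows that an under-reacting agent never vanishes against a Bayesian with the same information, and gives a sufficient condition for the Bayesian to vanish. I replace the Bayesian by any agent who under-reacts sufficiently less, and the sufficient condition by a necessary and sufficient one. With i.i.d. states, the agent who under-reacts more survives almost surely. The rival vanishes almost surely if and only if the first agent's weight on new evidence is at or below an explicit threshold. The required separation between the agents depends only on the largest likelihood ratio $\kappa$ between their models. It disappears as $\kappa\to1$, always holds against a Bayesian, and is optimal up to a factor of order $\ln\kappa$ as $\kappa\to\infty$. It cannot be dropped: for any two distinct degrees of under-reaction, there is an i.i.d. economy in which the agent who under-reacts more vanishes almost surely.

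Keywords: misspecified learning, under-reaction, market selection.

JEL Classification: D53, D83, G1, G4

## 1 Introduction

If markets favour an under-reacting agent over a Bayesian, a natural conjecture is that they favour more under-reaction over less. This paper proves the conjecture for agents who are far enough apart, finds the required distance up to a logarithmic factor, and shows that the unrestricted conjecture is false.

I use the notion of under-reaction of Epstein (2006) and Epstein, Noor and Sandroni (2010). Write $BU(\mu;s)$ for the Bayesian update of a prior $\mu$ after state $s$.

**Definition 1.** *Agent $\alpha\in(0,1]$ is the agent whose posteriors satisfy*
$$\mu_t=(1-\alpha)\mu_{t-1}+\alpha\,BU(\mu_{t-1};\sigma_t).$$

Agent $1$ is Bayesian, and a smaller parameter means more under-reaction.

Massari (2020, Theorems 1–4) proves that agent $\alpha$ survives against agent $1$ on every path. He also proves that agent $1$ vanishes if the empirical distribution is a mixture of the models, is not itself a model, and $\alpha$ is strictly below a threshold $\bar\alpha$. The published version (Massari, 2026) requires only that some mixture be more accurate than every model and that under-reaction be strong enough.

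I study the market between agents $\alpha<\beta\le1$. Let $\kappa$ be the largest ratio between the probabilities that two models give to the same state, and let
$$r=\frac{\beta(1-\alpha)}{\alpha(1-\beta)},\qquad r=\infty\ \text{ if }\beta=1 .$$
There are three findings.

1. Suppose states are i.i.d., and either $r\ge10\kappa$ or $r+1/r>2\kappa^4$. Then agent $\alpha$ survives almost surely, and agent $\beta$ vanishes almost surely **if and only if** $\alpha\le\bar\alpha$. The condition on $r$ does not involve the truth, the priors, or the number of models and states.
2. For every $\alpha<\beta<1$ there is an i.i.d. economy in which agent $\alpha$ vanishes almost surely. Such reversals occur with $r>\kappa/(12\ln\kappa)$ for every large integer $\kappa$.
3. Against a Bayesian, no assumption on the true process is needed. I find the best constant in Massari's likelihood bound, and show that one suitable limit point of the empirical frequencies makes the Bayesian vanish.

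The rule in Definition 1 appears in several other literatures. In machine learning it is the Soft-Bayes algorithm. Orseau, Lattimore and Legg (2017) bound its regret against every mixture of the models, with a per-period error of order $\alpha$. It also describes prices in a market of fractional Kelly bettors (Beygelzimer, Langford and Pennock, 2012). In such markets, Bottazzi and Giachini (2019) give coexistence conditions for two bettors, and Dindo and Massari (2020) study accuracy as $\alpha\to0$. Bottazzi, Giachini and Ottaviani (2023) let under-reacting agents compete with other learners and document the difficulty of ranking them. To my knowledge, none of these papers ranks two non-Bayesian parameters uniformly over the truth and the number of models.

In ecology the same recursion is the lottery model of Chesson and Warner (1981). I borrow from that field the method of invasion rates and occupation measures (Schreiber, Benaïm and Atchadé, 2011; Benaïm and Schreiber, 2019). The main new step is Lemma 3, which compares the long-run distributions of two rules without computing them or assuming that they are unique.

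## 2 The model

The economy is the complete-markets exchange economy of Sandroni (2000) and Blume and Easley (2006). The set of states $S$ is finite, $\sigma=(\sigma_1,\sigma_2,\dots)$ is a path, and $\sigma^t$ is its history up to $t$. Two agents, $\alpha<\beta$, maximize expected discounted utility. They have a common discount factor and beliefs $p^\alpha,p^\beta$.

**A1** Each utility $u_i$ is $C^1$, increasing and strictly concave, with $u_i'(c)\to\infty$ as $c\to0$.

**A2** The aggregate endowment is bounded above and away from zero.

Fix a competitive equilibrium in which both agents have positive wealth, and let $c^i_t$ be the consumption of agent $i$. Except in statements about individual paths, I also assume:

**A3** States are i.i.d. with a full-support distribution $P$.

### 2.1 Beliefs

The agents share $K\ge2$ distinct, strictly positive distributions $\pi_1,\dots,\pi_K$ on $S$. Their priors have full support and may differ. For weights $\mu$, put $p_\mu=\sum_k\mu(k)\pi_k$. Definition 1 then reads $\mu_t=T_{\sigma_t}\mu_{t-1}$, where
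$$T_s\mu(k)=\mu(k)\Big(1-\alpha+\alpha\frac{\pi_k(s)}{p_\mu(s)}\Big).\tag{1}$$
The beliefs of agent $\alpha$ are $p^\alpha(\sigma^t)=\prod_{i\le t}p_{\mu_{i-1}}(\sigma_i)$. I also write $\pi_k(\sigma^t)=\prod_{i\le t}\pi_k(\sigma_i)$, and set
$$\kappa=\max_{k,l,s}\frac{\pi_k(s)}{\pi_l(s)},\qquad a=\frac{\alpha}{1-\alpha},\qquad b=\frac{\beta}{1-\beta},\qquad r=\frac ba .$$

**Definition 2.** *A pair $0<\alpha<\beta\le1$ is **separated** if $r\ge10\kappa$ or $r+1/r>2\kappa^4$.*

Every pair $(\alpha,1)$ is separated. If $\kappa\le1.01$, then $r\ge4/3$ is enough.

### 2.2 Accuracy and survival

An agent *vanishes* on a path if her consumption tends to zero, and *survives* otherwise. The outcome is decided by the likelihood ratio
$$L_t=p^\alpha(\sigma^t)/p^\beta(\sigma^t).$$

**Proposition 1** (see Sandroni, 2000; Massari, 2017). *Under A1–A2, on every path:*

- *agent $\beta$ vanishes if and only if $L_t\to\infty$;*
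- *agent $\alpha$ vanishes if and only if $L_t\to0$;*
- *$\inf_tL_t>0$ implies $\inf_tc_t^\alpha>0$.*

*Proof.* By the first-order conditions, $u_\beta'(c^\beta_t)/u_\alpha'(c^\alpha_t)$ is a constant multiple of $L_t$. By A1–A2, both marginal utilities are bounded away from zero, and the smaller of the two is bounded above. Hence, along any subsequence, $L_t\to\infty$ exactly when $c_t^\beta\to0$, and $L_t\to0$ exactly when $c_t^\alpha\to0$. □

Let $g_k=E_P\ln\pi_k$, and number the models so that $g_1=\max_kg_k$. Define
$$f_\alpha(x)=\frac1\alpha\ln(1-\alpha+\alpha x),\qquad f_0(x)=x-1,\qquad I_k(\alpha)=E_Pf_\alpha(\pi_k/\pi_1).$$
For $x\neq1$, $f_\alpha(x)$ is continuous and strictly decreasing in $\alpha\in[0,1]$. The same therefore holds for $I_k$ when $k\ne1$. Also $I_k(1)\le0$.

**Definition 3.** *The **threshold** is $\bar\alpha=\bar\alpha(P)=\min\{\alpha\in[0,1]: I_k(\alpha)\le0\text{ for all }k\neq1\}$.*

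This is the threshold in Massari's sufficient condition. Since $q\mapsto E_P\ln q$ is concave, $\bar\alpha>0$ exactly when some mixture has $E_P\ln p_\mu>g_1$. If two models tie for best, then $\bar\alpha=1$.

## 3 Relative accuracy of $p^\alpha$ and $p^\beta$

Three lemmas lead to the main result. Proofs not given here are in the Appendix.

For $\alpha\in(0,1)$ let $j_\alpha(x)=f_\alpha(x)-\ln x$. This function is nonnegative and vanishes only at $x=1$. Put
$$x_i^k=\frac{\pi_k(\sigma_i)}{p_{\mu_{i-1}}(\sigma_i)},\qquad J_t(k)=\sum_{i\le t}j_\alpha(x^k_i).$$

**Lemma 1.** *On every path and for every $k$,*
$$\ln\frac{\mu_t(k)}{\mu_0(k)}=\alpha\sum_{i\le t}f_\alpha(x_i^k),\qquad \frac{p^\alpha(\sigma^t)}{\pi_k(\sigma^t)}=\Big(\frac{\mu_0(k)}{\mu_t(k)}\Big)^{1/\alpha}e^{J_t(k)}.\tag{2}$$

*Proof.* Take logarithms in (1), sum over time, and substitute $f_\alpha=\ln+j_\alpha$. □

Dropping $J_t(k)$ and $\mu_t(k)$ from (2) gives Theorem 1 of Orseau et al. (2017).

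Under A3 the weights form a Markov chain on the closed simplex. For a probability measure $\nu$ on the simplex, define
$$G(\nu)=\int E_P\ln p_\mu\,d\nu(\mu),$$
$$\lambda_k(\nu)=\int E_Pf_\alpha(\pi_k/p_\mu)\,d\nu=g_k-G(\nu)+\int E_Pj_\alpha(\pi_k/p_\mu)\,d\nu.\tag{3}$$
Thus $G$ measures accuracy, and $\alpha\lambda_k$ is the growth rate of the weight on model $k$. I say that $\nu$ *charges* $k$ if $\int\mu(k)\,d\nu>0$. I call $\nu$ *$\alpha$-stable* if it is invariant for the chain of agent $\alpha$ and $\lambda_k(\nu)\le0$ for all $k$.

Let $\delta_k$ be the point mass at the vertex $\mu(k)=1$. For $k\ne1$, (3) gives $\lambda_1(\delta_k)>0$. Also $\lambda_k(\delta_1)=I_k(\alpha)$. Hence, for $\alpha\in(0,1)$,
$$\delta_k\text{ is $\alpha$-stable}\iff k=1\text{ and }\alpha\ge\bar\alpha.\tag{4}$$

The next lemma is standard in the ecological literature cited above.

**Lemma 2.** *Let $\alpha\in(0,1)$.*

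*(i) Almost surely, every weak limit point $\nu$ of the empirical distributions of $\mu_0,\dots,\mu_{t-1}$ is $\alpha$-stable. Along the corresponding subsequence, $t^{-1}\ln p^\alpha(\sigma^t)\to G(\nu)$ and $t^{-1}\ln\mu_t(k)\to\alpha\lambda_k(\nu)$.*

*(ii) The $\alpha$-stable measures form a nonempty compact set.*

*(iii) If an ergodic invariant measure $\nu$ charges $k$, then $\lambda_k(\nu)=0$.*

A rule may have several stable measures. For a separated pair, the worst stable measure of agent $\alpha$ is at least as accurate as the best one of agent $\beta$.

**Lemma 3.** *Let $\alpha<\beta<1$ be separated, let $\nu$ be $\alpha$-stable, and let $\nu'$ be $\beta$-stable. Then $G(\nu)\ge G(\nu')$, with equality only if $\nu=\nu'=\delta_k$ for some $k$.*

Time averages settle the case $\alpha<\bar\alpha$. At and above the threshold, the proof also uses the exact identity (2).

**Theorem 1.** *Assume A3, and let $\alpha<\beta\le1$ be separated.*

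*(i) If $\alpha<\bar\alpha$, there is a constant $c>0$, independent of the priors, such that $\liminf t^{-1}\ln L_t\ge c$ almost surely.*

*(ii) If $\alpha=\bar\alpha$, then $L_t\to\infty$ almost surely.*

*(iii) If $\alpha>\bar\alpha$, then $L_t$ converges almost surely in $(0,\infty]$. Up to a null set, the limit is finite exactly when the weights of agent $\alpha$ satisfy $\mu_t(1)\to1$. This event has positive probability. It has probability one if $(\alpha',\alpha)$ is separated for some positive $\alpha'\in[\bar\alpha,\alpha)$.*

Some separation is needed, and the order $\kappa$ in Definition 2 is nearly the best possible.

**Theorem 2.** *In each of the following cases there are models and a distribution $P$ satisfying A3 such that, for all full-support priors, $\limsup t^{-1}\ln L_t<0$ almost surely.*

*(i) The pair $0<\alpha<\beta<1$ is arbitrary.*

*(ii) The value $\kappa$ is any sufficiently large integer, $\alpha=1-1/(12\ln\kappa)$ and $\beta=1-1/(\kappa-1)$. In this case $r>\kappa/(12\ln\kappa)$.*

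When the rival is Bayesian, A3 can be dropped.

**Proposition 2.** *Let $\alpha<\beta=1$, and let the agents have a common prior $\mu_0$.*

*(i) On every path, $L_t\ge(\min_k\mu_0(k))^{1/\alpha-1}$. For each $\alpha$ and $\mu_0$, no larger constant works for all sets of models.*

*(ii) Suppose the empirical frequencies of a path have a full-support limit point $Q$ with $\alpha<\bar\alpha(Q)$. Then $L_t\to\infty$ on that path.*

Massari (2020) has the exponent $1/\alpha$ in (i), and assumes that the frequencies converge in (ii).

## 4 Agents' survival

The accuracy results translate directly into market outcomes.

**Theorem 3.** *Assume A1–A3, and let $\alpha<\beta\le1$ be separated. Almost surely, agent $\alpha$ survives and her consumption is bounded away from zero. Moreover,*
$$\text{agent }\beta\text{ vanishes almost surely}\iff\alpha\le\bar\alpha .$$

*Proof.* By Theorem 1, $\inf_tL_t>0$ almost surely, and $P(L_t\to\infty)=1$ if and only if $\alpha\le\bar\alpha$. Apply Proposition 1. □

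Once the rival is far enough away, his parameter no longer matters: the same threshold applies to him as to a Bayesian.

**Theorem 4.** *For every $0<\alpha<\beta<1$ there are models and an i.i.d. truth such that, under A1–A2, agent $\alpha$ vanishes almost surely.*

*Proof.* Combine Theorem 2(i) with Proposition 1. □

### Discussion

Theorems 3 and 4 single out Bayes' rule. It is the only rule in Definition 1 against which additional under-reaction is safe in every economy.

The reversal arises because an agent keeps a model according to the growth rate of its weight, which can differ from its contribution to her accuracy. In the proof of Theorem 2 there are two groups of models. The agent who under-reacts more keeps a pair that gains little from being mixed. Her rival keeps a large group of models, each specialized in one rare state, that gain a great deal from being mixed.

### 4.1 Examples

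**Two coins.** In Massari's example the truth is a fair coin and the models give heads probabilities $.4$ and $.7$. Here $\bar\alpha=2/3$ and $\kappa=2$. By Theorem 3, the Bayesian vanishes almost surely exactly when $\alpha\le2/3$. Agent $\alpha=.2$ also drives out every agent $\beta\ge5/6$.

**Survival decided by chance.** The probability in Theorem 1(iii) need not be one. Take $\beta=1$, three states, $c=1+9/(32a)$, and
$$\pi_1=\tfrac13(c,c,3-2c),\quad\pi_2=\tfrac16(4,1,1),\quad\pi_3=\tfrac16(1,4,1),\quad P=\big(\tfrac{1-\epsilon}2,\tfrac{1-\epsilon}2,\epsilon\big).$$
Choose $a$ large and then $\epsilon>0$ small. Let $Z_t=\ln[\mu_t(2)\mu_t(3)/\mu_t(1)^2]$. After either of the first two states, with $x=3p_\mu(s)$, the increment of $Z_t$ is
$$\chi(x)=\ln\frac{(x+2a)(x+a/2)}{(x+ac)^2}=\frac{x-9/8}{2a}+O(a^{-2}).$$

For $k=2,3$ we have $2\alpha I_k(\alpha)=\chi(c)+O(\epsilon)<0$. So model 1 is best, $\alpha>\bar\alpha$, and the Bayesian survives with positive probability.

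If $Z_t$ is large, then $\mu_t(1)\le1/4$, and the average of $x$ over the first two states is at least $19/16>9/8$. There $Z_t$ has uniformly positive drift and bounded increments. A long run of the first state makes $Z_t$ arbitrarily large, because $x\to2$ along the run. By Azuma's inequality, $Z_t\to\infty$ with positive probability. On that event $\mu_t(1)\to0$, and the Bayesian vanishes by Theorem 1(iii).

## 5 Conclusion

With i.i.d. states, the selective advantage of under-reaction extends from Bayesian rivals to all rivals who under-react sufficiently less. Massari's threshold, endpoint included, is exactly the boundary of almost sure extinction. Between closer agents the ranking can be reversed. I leave open the logarithmic gap between Definition 2 and Theorem 2(ii), and the comparison of two non-Bayesian agents when states are dependent.

## 6 Appendix

### Proof of Lemma 2

(i) Apply the strong law for bounded martingale differences to $\ln p_{\mu_{i-1}}(\sigma_i)$, to $f_\alpha(x_i^k)$, and to $h(\mu_i)$ for $h$ in a countable dense set of continuous functions. Since the maps $T_s$ are continuous, the last family shows that every limit point is invariant. The first two, with (2), give the stated limits. Since $\mu_t(k)\le1$, we get $\lambda_k(\nu)\le0$.

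(ii) The defining conditions are weakly closed, and (i) provides a stable measure.

(iii) This is Proposition 1(iii) of Schreiber et al. (2011). The set $\{\mu(k)>0\}$ is invariant, so it has full measure. Along the stationary chain, $t^{-1}\ln(\mu_t(k)/\mu_0(k))$ tends to $\alpha\lambda_k(\nu)$ by the ergodic theorem. By stationarity it also tends to $0$ in probability. □

**Lemma 4.** *Assume A3, and let $\alpha\in(0,1)$.*

*(i) If $\nu$ is invariant and $p_\mu$ is $\nu$-almost surely constant, then $\nu=\delta_k$ for some $k$.*

*(ii) If $\nu$ is $\alpha$-stable, then $G(\nu)\ge g_k$ for every $k$, with equality only if $\nu=\delta_k$.*

*(iii) For every $k$, almost surely, $J_\infty(k)<\infty$ implies $\mu_t(k)\to1$.*

*Proof.* Let $v_s(\mu)=\sum_l\mu(l)(\pi_l(s)-p_\mu(s))^2$. From (1),
$$p_{T_s\mu}(s)-p_\mu(s)=\alpha\,v_s(\mu)/p_\mu(s).\tag{5}$$

(i) By invariance and $P(s)>0$, the left side of (5) vanishes $\nu$-almost surely for every $s$. So every charged model equals the constant forecast. Since the models are distinct, only one is charged.

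(ii) The inequality follows from (3). Equality forces $p_\mu=\pi_k$ almost surely, and (i) applies.

(iii) By the conditional Borel–Cantelli lemma, a series of bounded nonnegative adapted terms converges almost surely on the same event as the series of their conditional means. Hence $J_\infty(k)<\infty$ implies $\sum_tE_Pj_\alpha(\pi_k/p_{\mu_t})<\infty$, and so $p_{\mu_t}\to\pi_k$.

By (5), $v_{\sigma_{t+1}}(\mu_t)\to0$. The same lemma, applied to the events $\{v_s(\mu_t)>1/n,\ \sigma_{t+1}=s\}$, gives $v_s(\mu_t)\to0$ for every $s$. Therefore $\sum_l\mu_t(l)\|\pi_l-\pi_k\|^2\to0$. □

### Proof of Lemma 3

Draw independently a state $s\sim P$, weights $\mu\sim\nu$ and $\mu'\sim\nu'$, and indices $k\sim\int\mu\,d\nu$ and $l\sim\int\mu'\,d\nu'$. Put
$$p=p_\mu(s),\qquad q=p_{\mu'}(s),\qquad X=\pi_k(s),\qquad Y=\pi_l(s).$$
Given $s$, these four variables are independent, with $E[X|s]=E[p|s]$ and $E[Y|s]=E[q|s]$. All their ratios lie in $[1/\kappa,\kappa]$. Stability of $\nu$ gives
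$$Ef_\alpha(Y/p)\le0.\tag{6}$$

**Case 1: $r+1/r>2\kappa^4$.** Let $\phi(x)=x-1-\ln x$. Since $j_\alpha'(x)=\phi'(x)/(1+ax)$, for $x\in[1/\kappa,\kappa]$ we have
$$\frac{\phi(x)}{1+a\kappa}\le j_\alpha(x)\le\frac{\phi(x)}{1+a/\kappa},\qquad\frac{\ln^2x}{2\kappa}\le\phi(x)\le\frac{\kappa\ln^2x}{2}.\tag{7}$$
The second pair of bounds is Taylor's formula in the variable $\ln x$. Define
$$\Gamma=G(\nu)-G(\nu'),\qquad H=E\ln(p/X),\qquad H'=E\ln(q/Y),$$
$$V=E\operatorname{Var}(\ln p|s),\qquad V'=E\operatorname{Var}(\ln q|s),\qquad D=E\ln^2(p/q).$$
Conditional independence gives $D\ge V+V'$.

I first show that
$$aH\le\kappa^2V,\qquad bH'\le\kappa^2V'.\tag{8}$$
Suppose $\nu$ is any ergodic invariant measure. Lemma 2(iii) gives $Ef_\alpha(X/p)=0$, that is, $H=Ej_\alpha(X/p)$. By (7),
$$(1+a/\kappa)H\le E\phi(X/p)=E[X/p]-1+H.$$
If $\tilde p$ is a conditionally independent copy of $p$, then $E[X/p]-1=E\phi(\tilde p/p)\le\kappa V$. This proves the first inequality in (8) for ergodic measures. Since $H$ is affine in $\nu$ and $V$ is concave in $\nu$, ergodic decomposition extends it to all invariant measures. The second inequality is proved in the same way.

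Next, (6) says that $\Gamma+H'\ge Ej_\alpha(Y/p)$. By (7),
$$(1+a\kappa)(\Gamma+H')\ge E\phi(Y/p)=E\phi(q/p)+H'\ge \frac{D}{2\kappa}+H'.$$
With (8), this gives the first inequality below. The second follows by exchanging the two agents and using the stability of $\nu'$:
$$2\kappa(1+a\kappa)\Gamma\ge D-2\kappa^4V'/r,\qquad-2\kappa(1+b\kappa)\Gamma\ge D-2\kappa^4rV.$$
Multiply the first by $r$ and the second by $1/r$, and add:
$$2\kappa\big[r-1/r+(b-a)\kappa\big]\,\Gamma\ge\big(r+1/r-2\kappa^4\big)D.$$
Hence $\Gamma\ge0$. If $\Gamma=0$, then $D=0$. By conditional independence, the two forecasts then equal the same constant vector, and Lemma 4(i) gives $\nu=\nu'=\delta_k$ for some $k$.

**Case 2: $r\ge10\kappa$.** I prove the claim for every ergodic invariant measure $\nu'$ of agent $\beta$, stable or not. Ergodic decomposition then gives the lemma, including the equality case.

Let $\bar q=E[q|s]$ and $y=Y/\bar q$, so that $E[y|s]=1$. Given $s$, let $\underline y$ and $\bar y$ be the smallest and largest of the numbers $\pi_1(s)/\bar q,\dots,\pi_K(s)/\bar q$. Then $\underline y\le1\le\bar y\le\kappa\underline y$.

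*Upper bound for $G(\nu')$.* Put $\omega=\beta/[1-(1+b\kappa)^{-2}]$. The function $q\mapsto\ln q+\omega f_\beta(Y/q)$ has second derivative
$$q^{-2}\Big(-1+\frac\omega\beta\big[1-(1+bY/q)^{-2}\big]\Big),$$
which is nonpositive when $Y/q\le\kappa$. By Lemma 2(iii), $Ef_\beta(Y/q)=0$. Jensen's inequality, conditional on $(s,Y)$, therefore yields
$$G(\nu')\le E\ln\bar q-\omega Eh(y),\qquad h(y):=y-1-f_\beta(y).\tag{9}$$

*Lower bound for $G(\nu)$.* Put $\tau=2a\bar y$, $\rho=1/(1+\tau)$ and $W=1+\rho(y-1)$. Then $E[W|s]=1$ and $0<W<1+1/(2a)$, so $z=\alpha W$ lies in $(0,1)$. By concavity of the logarithm,
$$\ln(1-\alpha+\alpha x)\ge z\ln\frac{\alpha x}z-(1-z)\ln\frac{1-z}{1-\alpha}.$$
Bounding the last logarithm by $(\alpha-z)/(1-\alpha)$ and dividing by $\alpha$ gives
$$f_\alpha(x)\ge W\ln(x/W)+W-1-a(W-1)^2.$$
Take $x=Y/p=y\bar q/p$. By conditional independence, $E[W\ln(\bar q/p)]=E\ln\bar q-G(\nu)$. Since $W$ and $y$ both have mean one, (6) implies
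$$G(\nu)\ge E\ln\bar q-E\psi(y),\qquad\psi(y):=W\ln(W/y)-W+y+a(W-1)^2.\tag{10}$$

*Comparison of the two bounds.* Fix $s$. I claim that $\psi(y)<\omega h(y)$ for all $y\in[\underline y,\bar y]$ with $y\ne1$. Both functions vanish at $1$, so it is enough to show that
$$A:=\frac{y}{y-1}\psi'(y)\ <\ B:=\frac y{y-1}\,\omega h'(y)=\frac{\omega by}{1+by}.$$
Let $u=\min(y,1)$. Differentiating, and using $\frac{\ln y-\ln W}{y-W}\ge1/\max(y,W)$, gives
$$A=(1-\rho)\Big[1-\rho y\,\frac{\ln y-\ln W}{y-W}\Big]+2a\rho^2y\le\frac{\tau^2}{(1+\tau)(u+\tau)}+\frac{2ay}{(1+\tau)^2}.$$
From $y\le\bar yu$, $\bar y\le\kappa u$ and $r\ge10\kappa$ we get
$$2ay\le\tau u,\qquad\tau\le bu/5,\qquad2ay\le by/(5\kappa).$$
From $\omega\ge\beta$, from $\omega\ge\beta(1+b\kappa)/(2b\kappa)$, and from $y\le\kappa$ we get
$$B\ge\frac b{1+b}\cdot\frac{bu}{1+bu},\qquad B\ge\frac{\beta y}{2\kappa}.$$
If $b\ge1$, then
$$A\le\frac\tau{1+\tau}\le\Big(1+\frac5{bu}\Big)^{-1}<\Big(1+\frac3{bu}\Big)^{-1}\le B.$$
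If $b<1$, then $B\ge b^2u/4$ and $B\ge by/(4\kappa)$, so
$$A\le\frac{\tau^2}u+2ay\le\frac{b^2u}{25}+\frac{by}{5\kappa}\le\frac{24}{25}B.$$
This proves the claim.

By (9) and (10), $G(\nu)\ge G(\nu')$. Equality requires $y=1$ almost surely, that is, $\nu'=\delta_k$ for some $k$. Then $G(\nu)=g_k$, and Lemma 4(ii) gives $\nu=\delta_k$. □

### Proof of Theorem 1

**Step 1: part (i).** Let $\alpha<\bar\alpha$. By (4), no $\delta_k$ is $\alpha$-stable.

If $\beta<1$, Lemma 3 and compactness show that the minimum of $G$ over $\alpha$-stable measures exceeds its maximum over $\beta$-stable measures. If $\beta=1$, Lemma 4(ii) shows that this minimum exceeds $g_1$, which is the almost sure limit of $t^{-1}\ln p^1(\sigma^t)$. In both cases Lemma 2(i) gives part (i).

**Step 2: if $\alpha\ge\bar\alpha$, the rival settles on model 1.** By (4), $\delta_1$ is $\alpha$-stable.

Suppose $\beta<1$. Every $\beta$-stable $\nu'$ has $G(\nu')\ge g_1=G(\delta_1)$ by Lemma 4(ii), so $\nu'=\delta_1$ by Lemma 3. By Lemma 2(i), the weight of agent $\beta$ on each $k\ne1$ has exponential growth rate $\beta I_k(\beta)<0$. If $\beta=1$, the same follows from the law of large numbers.

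His forecasts therefore approach $\pi_1$ exponentially fast, and
$$p^\beta(\sigma^t)/\pi_1(\sigma^t)\ \text{ converges almost surely in }(0,\infty).\tag{11}$$

**Step 3: a dichotomy for $\alpha\ge\bar\alpha$.** From now on $\mu_t$ denotes the weights of agent $\alpha$. Let $\mathcal E=\{\mu_t(1)\to1\}$.

Outside $\mathcal E$, Lemma 4(iii) gives $J_t(1)\to\infty$ almost surely. Then $L_t\to\infty$ by (2) and (11).

On $\mathcal E$, (2) and the law of large numbers give, almost surely,
$$t^{-1}\ln\mu_t(k)\to\alpha I_k(\alpha)\qquad(k\ne1).\tag{12}$$
If $\alpha>\bar\alpha$, these limits are negative. As in Step 2, $p^\alpha(\sigma^t)/\pi_1(\sigma^t)$ then converges in $(0,\infty)$, and so does $L_t$.

**Step 4: if $\alpha=\bar\alpha$, then $P(\mathcal E)=0$.** The set $C=\{k\ne1:I_k(\alpha)=0\}$ is nonempty. Put $m_t=\max_{k\in C}\mu_t(k)$ and $F(m)=\ln m+\sqrt m$. For $\epsilon>0$ define
$$U=\Big\{\mu:\ \max_{k\ne1}\mu(k)=\max_{k\in C}\mu(k)\le\epsilon\Big\}.$$
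For $k\in C$, the variable $\xi_k=1-\alpha+\alpha\pi_k/\pi_1$ is not constant and has $E_P\ln\xi_k=0$. Hence $E_P\sqrt{\xi_k}>1$.

Suppose $\mu_t\in U$, and let $k\in C$ attain $m_t$. Then $p_{\mu_t}=\pi_1+O(m_t)$, so $m_{t+1}\ge m_t\big(\xi_k(\sigma_{t+1})+O(m_t)\big)$. Since $F$ is increasing,
$$E[F(m_{t+1})-F(m_t)\mid\sigma^t]\ge\sqrt{m_t}\,\big(E_P\sqrt{\xi_k}-1\big)-O(m_t).$$
The implied constants depend only on $\alpha$ and the models, so the right side is nonnegative if $\epsilon$ is small.

Start $F(m_t)$ at any date $n$ and stop it at the first $t\ge n$ with $\mu_t\notin U$. The stopped process is a submartingale bounded above by $1$, so it has a finite limit almost surely. On $\mathcal E$, however, (12) implies that $\mu_t\in U$ from some date on, while $F(m_t)\to-\infty$. Thus $P(\mathcal E)=0$, and Step 3 gives part (ii).

**Step 5: if $\alpha>\bar\alpha$, then $P(\mathcal E)>0$.** Choose $\epsilon\in(0,1)$ so that
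$$\zeta_k=\ln\Big(1-\alpha+\frac{\alpha\pi_k}{(1-\epsilon)\pi_1}\Big)$$
has negative mean for every $k\ne1$. There is $N>0$ such that, with positive probability, the sums $\sum_{n<i\le t}\zeta_k(\sigma_i)$ stay below $N$ and tend to $-\infty$ for all $k\neq1$. This probability does not depend on $n$.

Suppose this event occurs and $1-\mu_n(1)\le\epsilon e^{-N}$. Induction on $t\ge n$ gives
$$\mu_t(1)\ge1-\epsilon,\qquad\mu_t(k)\le\mu_n(k)\exp\sum_{n<i\le t}\zeta_k(\sigma_i)\quad(k\ne1).$$
Hence $\mathcal E$ occurs.

It remains to find one finite history after which $1-\mu_n(1)\le\epsilon e^{-N}$, since every finite history has positive probability. If states were i.i.d. with law $\pi_1$, then $p^\alpha(\sigma^t)/\pi_1(\sigma^t)$ would be a nonnegative martingale, and so almost surely bounded. Then (2) would give $J_\infty(1)<\infty$, and Lemma 4(iii) would give $\mu_t(1)\to1$. So such a history exists.

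The last sentence of part (iii) is Step 2 applied to the pair $(\alpha',\alpha)$. □

### Proof of Theorem 2

**The economy.** Fix an integer $n\ge2$ and numbers $M>1$ and $\gamma,\varepsilon>0$. A further parameter $\eta>0$ is chosen last, and is small. Both states and models are labelled $+,-,1,\dots,n$. In this proof the labels carry no information about which model is best. Define scores $x_k(s)$ by the following table.

| | state $+$ | state $-$ | numbered state $l$ |
|---|---|---|---|
| model $+$ | $1+\eta$ | $1-\eta$ | $1$ |
| model $-$ | $1-\eta$ | $1+\eta$ | $1$ |
| numbered model $k$ | $1-\gamma\eta^2$ | $1-\gamma\eta^2$ | $M$ if $l=k$, else $1$ |

Set $\pi_k(s)=cx_k(s)$ in states $\pm$, and $\pi_k(s)=c'x_k(s)$ in numbered states. Here $c,c'>0$ solve $2c+nc'=1$ and $2c\gamma\eta^2=(M-1)c'$. Every $\pi_k$ is then a probability vector, and $\kappa=M$ for small $\eta$. Let $P$ be proportional to the weights $1/(2\eta^2)$ on each of the states $\pm$ and $\varepsilon$ on each numbered state.

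I compute $\lambda_k$ and $G$ with these unnormalized weights, and with scores in place of probabilities. This multiplies every $\lambda_k$ by a positive constant and applies one increasing affine map to $G$. No comparison is affected.

Write $x_\mu=\sum_k\mu(k)x_k$, so that $x_\mu(l)=1+(M-1)\mu(l)$ in numbered states. For an agent $\theta\in\{\alpha,\beta\}$, a measure $\nu$ and a numbered model $k$, put
$$d=\int(\mu(+)-\mu(-))\,d\nu,\qquad B_k=\int\ln\frac{(1-\theta)x_\mu(k)+\theta M}{(1-\theta)x_\mu(k)+\theta}\,d\nu\in[0,\ln M].$$
In states $\pm$, use $x_\mu(\pm)=1\pm(\mu(+)-\mu(-))\eta+O(\eta^2)$ and $f_\theta(1+z)=z-\theta z^2/2+O(|z|^3)$. This gives, uniformly in $\nu$,
$$\lambda_\pm-\lambda_k=\gamma-\frac\theta2\mp(1-\theta)d-\frac\varepsilon\theta B_k+O(\eta).\tag{13}$$

**Agent $\alpha$.** Suppose
$$\gamma>\frac\alpha2+\frac{\varepsilon\ln M}\alpha.\tag{R1}$$
Apply (13) to point masses. For each numbered $k$, the process $\ln\big[\mu_t(k)/\sqrt{\mu_t(+)\mu_t(-)}\big]$ has bounded increments and uniformly negative drift. So $\mu_t(k)\to0$ almost surely, and her limit measures charge only the models $\pm$.

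Each ergodic component of such a measure has $\lambda_+=0$ or $\lambda_-=0$. In our units $g_\pm=-\frac12+O(\eta)$. The last term in (3) is at most $2(1-\alpha)+O(\eta)$, because $j_\alpha(1+z)=\frac{1-\alpha}2z^2+O(|z|^3)$, with $|z|\le2\eta+O(\eta^2)$ in states $\pm$ and $z=0$ elsewhere. Hence all her limit measures satisfy
$$G\le\tfrac32-2\alpha+O(\eta).\tag{14}$$

**Agent $\beta$.** Let $\underline B$ be a lower bound on $n^{-1}\sum_kB_k$ over all $\nu$ when $\theta=\beta$. Suppose
$$\gamma<\frac\beta2+\frac{\varepsilon\underline B}\beta.\tag{R2}$$
Let $\lambda_*$ be the average of $\lambda_k$ over the numbered models, and consider an ergodic invariant measure.

- Suppose it charges $+$ or $-$. By symmetry assume $d\ge0$. Then it charges $+$, so $\lambda_+=0$, and (13) gives $\lambda_*>0$.
- Suppose it charges only numbered models. A charged model $l$ has $\lambda_l=0$. An uncharged numbered model $k$ has $x_\mu(k)=1$, so $B_k\ge B_l$ and $\lambda_k=\frac\varepsilon\beta(B_k-B_l)\ge0$. Thus $\lambda_*\ge0$.

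A $\beta$-stable measure $\nu$ has $\lambda_*\le0$. By ergodic decomposition, it therefore charges only numbered models, and
$$G(\nu)=\varepsilon\Lambda-\gamma+O(\eta),\qquad\Lambda:=\sum_{l=1}^n\int\ln x_\mu(l)\,d\nu.\tag{15}$$
For each numbered $k$, the condition $\lambda_k(\nu)\le0$ implies
$$\Lambda\ge\ln(\beta M)+\sum_{l\ne k}\int\ln\big((1-\beta)x_\mu(l)+\beta\big)\,d\nu.\tag{16}$$

By (14), (15) and Lemma 2(i), it is enough to satisfy (R1), (R2) and
$$\varepsilon\underline\Lambda-\gamma>\tfrac32-2\alpha,\tag{R3}$$
where $\underline\Lambda$ is a lower bound on $\Lambda$ implied by (16). None of these conditions involves $\eta$.

**Part (i).** Let $w=\alpha(\beta-\alpha)/8$, and choose
$$\gamma=\frac{\alpha+\beta}4,\qquad n>\frac4w,\qquad M=\big(\beta(1-\beta)^{n-1}\big)^{-2},\qquad\varepsilon=\frac w{\ln M}.$$
Then (R1) holds, and (R2) holds with $\underline B=0$. Using $(1-\beta)x+\beta\ge(1-\beta)x$ in (16) gives, for every numbered $k$,
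$$\int\ln x_\mu(k)\,d\nu\ge\ln\big(\beta(1-\beta)^{n-1}M\big)=\tfrac12\ln M.$$
So we may take $\varepsilon\underline\Lambda=nw/2>2$. Since $\gamma<1/2$, (R3) holds.

**Part (ii).** Let $n=M$ be a large integer, put $z=1/(12\ln M)$, and choose
$$\alpha=1-z,\qquad\beta=1-\frac1{M-1},\qquad\varepsilon=3z,\qquad\gamma=\frac34-\frac z8.$$
Then $\varepsilon\ln M=1/4$ and $b=M-2$. The right side of (R1) is $\frac34-\frac z4+O(z^2)$, so (R1) holds.

Next, $\ln\frac{x+bM}{x+b}\ge\ln M-x/b$, and the sum of $x_\mu(l)$ over numbered states is at most $2n$. So we may take $\underline B=\ln M-2/b$. The right side of (R2) is then $\frac34+O(1/M)$, and (R2) holds.

Finally, $(1-\beta)x_\mu(l)+\beta=1+\mu(l)$, and $\ln(1+\mu(l))\ge\mu(l)\ln2$. Apply (16) to a numbered model with $\int\mu(k)\,d\nu\le1/n$. This gives
$$\underline\Lambda=\ln(\beta M)+(1-1/n)\ln2=\ln M+\ln2-o(1).$$
Condition (R3) becomes $3\ln2+\frac18-o(1)>2$, which holds for large $M$. Also $r=(M-2)/(12\ln M-1)$, which exceeds $M/(12\ln M)$ for large $M$. □

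### Proof of Proposition 2

Since $p^1(\sigma^t)=\sum_k\mu_0(k)\pi_k(\sigma^t)$, identity (2) gives
$$\frac1{L_t}=\sum_k\mu_0(k)^{1-1/\alpha}\,\mu_t(k)^{1/\alpha}\,e^{-J_t(k)}.\tag{17}$$

(i) The bound follows from $J_t(k)\ge0$ and $\sum_k\mu_t(k)^{1/\alpha}\le1$.

For sharpness, let $k$ minimize $\mu_0$. Choose a state $s$ and models with $1<\pi_k(s)/\pi_l(s)\le1+\eta$ for all $l\ne k$. On the path $(s,s,\dots)$ we have $\mu_t(k)\to1$ and $x_i^k\in[1,1+\eta]$. On this interval $j_\alpha(x)\le x-1-\ln x\le\eta\ln x\le\eta f_\alpha(x)$. By (2), $J_\infty(k)\le(\eta/\alpha)\ln(1/\mu_0(k))$. Hence (17) gives $\limsup L_t\le\mu_0(k)^{(1-\eta)/\alpha-1}$. Let $\eta\to0$.

(ii) By (17), it is enough to show that $J_\infty(k)=\infty$ for every $k$. If $J_\infty(k)<\infty$, then $x_i^k\to1$. By (4) applied to $Q$, some model $l$ has $E_Qf_\alpha(\pi_l/\pi_k)>0$. Along a subsequence on which the frequencies tend to $Q$, (2) gives
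$$t^{-1}\ln\mu_t(l)\to\alpha E_Qf_\alpha(\pi_l/\pi_k)>0.$$
This contradicts $\mu_t(l)\le1$. □
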